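# Optimal reinsurance of correlated lines under fixed costs: the limits of the now-or-never rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single line of business, Brachetta and Ceci proved that an insurer with exponential utility should sign a proportional treaty with a fixed cost either immediately or never. We study the same diffusion model with several lines, a positive definite correlation matrix, and $m$ treaties that cover disjoint groups of lines. The now-or-never rule is optimal for all values of the remaining parameters if and only if every irreducible block of the correlation matrix is an M-matrix or the inverse of an M-matrix. Hence it holds for two lines and can fail for three. Under nonnegative correlations, the optimal gain from reinsurance is at most $1+\sum_{r=2}^m(1-e^{-rRT})/r$ times the best now-or-never gain, where $R>0$ is the interest rate and $T$ the horizon. This factor is exact for $m=2$, and it is sharp up to an absolute additive constant for all $m$, $R$ and $T$. With correlations of both signs, no finite factor exists even for two treaties.

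***Keywords:*** Optimal Reinsurance; Fixed Cost; Correlated Lines; Optimal Timing; M-matrices.

***MSC Classification codes:*** 93E20, 91G05, 60G40, 15B48.

## 1. Introduction

An insurance company usually runs several lines of business and protects them through a number of reinsurance treaties. Each treaty has to be negotiated, which entails a cost that does not depend on the amount of risk ceded. Because the lines are dependent, the value of a treaty varies with the protection already in force. The company must therefore decide which treaties to sign, when to sign them, and how much to retain. Without fixed costs, the choice of retentions for several risks goes back to de Finetti (1940). See Guerra and Moura (2020) and Masoumifard and Zokaei (2020) for recent static and dynamic models with dependent lines.

The timing of a costly treaty has been studied for a single risk process. Egami and Young (2009) combine a fixed cost with an implementation delay. Li et al. (2015) minimize the ruin probability, and Federico et al. (2024) minimize capital injections. In the last two works the insurer signs once the surplus is large enough. Yan et al. (2022) treat successive irreversible purchases by singular control.

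The closest work to ours is Brachetta and Ceci (2021). They maximize the exponential utility of terminal wealth and find that waiting is useless: the treaty is signed at time zero if its cost is below a threshold, and never otherwise. We call this the *now-or-never rule*. Under the same preferences, Wang et al. (2021) find that waiting can be optimal for a different decision, namely expanding the business.

The purpose of this article is to find out how far the now-or-never rule extends in the number of lines. We keep the diffusion approximation, proportional reinsurance, constant coefficients and exponential utility. We allow several treaties, each covering its own group of lines and carrying its own fixed cost. There are two main results, and we are not aware of an earlier version of either.

The first, Theorem 5.1, identifies the positive definite correlation matrices for which the rule holds whatever the other parameters. The portfolio must split into independent groups, in each of which either all correlations are nonpositive or all partial correlations are nonnegative. For every other matrix we construct a model, with one treaty per line, in which waiting is strictly better.

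The second, Theorem 6.1, measures the loss caused by the rule, with strategies valued at their indifference prices. For nonnegative correlations and $m$ treaties, the worst ratio between the optimal gain and the best now-or-never gain is
$$\log\bigl(1+m(1-e^{-RT})\bigr)+O(1),$$
uniformly in $m$, $R$ and $T$. For $m=2$ it equals $(3-e^{-2RT})/2$. If correlations of both signs are allowed, reinsurance can be profitable although no package signed at time zero is (Proposition 6.2).

Several tools come from elsewhere. The sufficiency proof uses the lattice argument of Topkis (1978) and a comparison argument of the kind used for parametric complementarity problems by Cottle (1972). Atamtürk and Gómez (2018) exploit M-matrices in static quadratic problems with fixed charges. The upper bound averages over random packages in the manner of Owen (1972) and of the potential of Hart and Mas-Colell (1989). A potential also produces a harmonic factor in Anshelevich et al. (2008).

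Section 2 sets up the model. Section 3 studies the retention problem for a given set of treaties, and Section 4 reduces the full problem to a choice of deterministic dates. The characterization is proved in Section 5 and the bounds in Section 6. Section 7 works out an example with three lines.

## 2. Problem formulation

### 2.1. Model formulation

Fix a horizon $T>0$, an interest rate $R>0$ and a filtered probability space satisfying the usual conditions. The insurer runs $n$ lines. In the diffusion approximation, line $i$ contributes $p_i\,dt+\sigma_i\,dW^i_t$ to the surplus. Here $\sigma_i>0$, and $W$ is an $n$-dimensional Brownian motion with positive definite correlation matrix $\Gamma$.

Retaining a fraction $u_i\in[0,1]$ of line $i$ changes its contribution to
$$\bigl(p_i-q_i(1-u_i)\bigr)\,dt+\sigma_iu_i\,dW^i_t ,$$
where $q_i>0$ is the reinsurer's net profit rate. The numbers $p_i$ play no role below, so all our examples may be taken with non-cheap reinsurance, $0<p_i<q_i$.

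There are $m$ treaties. Treaty $k$ covers a nonempty set of lines $I_k$, and these sets are disjoint. It costs $K_k>0$, paid at signature. From then on the insurer chooses the retention of each line in $I_k$ freely. Lines covered by no treaty are fully retained, which amounts to giving them a prohibitive fixed cost.

**Definition 2.1.** An *admissible strategy* $\alpha=(\tau_1,\dots,\tau_m,u)$ consists of stopping times $\tau_k\le T$ and a predictable process $u$ with values in $[0,1]^n$, such that $u^i_t=1$ unless $i\in I_k$ for some $k$ with $\tau_k<t$. The value $\tau_k=T$ means that treaty $k$ is not signed. The strategy is *now-or-never* if $\tau_k\in\{0,T\}$ a.s. for every $k$.

Let $\mathbf 1=(1,\dots,1)^\top$, $p=\sum_ip_i$ and $H^k_t=1_{\{\tau_k\le t,\ \tau_k<T\}}$. The wealth process satisfies
$$dX^\alpha_t=\bigl(RX^\alpha_t+p-q^\top(\mathbf 1-u_t)\bigr)dt+\sum_i\sigma_iu^i_t\,dW^i_t-\sum_kK_k\,dH^k_t,\qquad X^\alpha_{0-}=x_0. \tag{2.1}$$
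We write $X^0$ for the wealth when no treaty is signed.

### 2.2. The utility maximization problem

The insurer maximizes $\mathbb E[1-e^{-\eta X^\alpha_T}]$, where $\eta>0$. Put $a=\eta e^{RT}$ and define the *gain* $g(\alpha)$ by
$$\mathbb E\bigl[e^{-\eta X^\alpha_T}\bigr]=e^{-a\,g(\alpha)/R}\;\mathbb E\bigl[e^{-\eta X^0_T}\bigr].$$
Thus $g(\alpha)/R$ is the indifference price of $\alpha$: it is the extra initial capital that makes an insurer without reinsurance equally well off. Maximizing expected utility is the same as maximizing $g$. We compare
$$G^*=\sup_{\alpha}g(\alpha)\qquad\text{and}\qquad N^*=\sup_{\alpha\ \text{now-or-never}}g(\alpha),$$
which satisfy $0\le N^*\le G^*$.

We use the notation
$$\zeta=e^{-RT},\qquad Q_{ij}=a\,\sigma_i\sigma_j\Gamma_{ij},\qquad C_k=RK_k,\qquad C(A)=\sum_{k\in A}C_k .$$
For fixed $\eta,R,T$, every positive definite $Q$ and all positive vectors $q$ and $C$ arise from some model. Time will be measured by the discount factor $z=e^{-Rt}$, which decreases from $1$ to $\zeta$.

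## 3. The pure reinsurance problem

We first suppose that a set $A$ of treaties, called a *package*, is already in force. For a vector of ceded fractions $c=\mathbf 1-u$ and $z\ge0$, let
$$f_z(c)=z\,c^\top Q\bigl(\mathbf 1-\tfrac12c\bigr)-q^\top c=\tfrac z2\bigl(\mathbf 1^\top Q\mathbf 1-u^\top Qu\bigr)-q^\top c, \tag{3.1}$$
$$\beta_A(z)=\max\Bigl\{f_z(c):\ c\in[0,1]^n,\ c_i=0\text{ for }i\notin\textstyle\bigcup_{k\in A}I_k\Bigr\}.$$
Section 4 shows that $\beta_A$ is the benefit rate of the package. As a maximum of affine functions of $z$, it is convex. It is also nonnegative and vanishes at $z=0$, so it is nondecreasing. Moreover, $\beta_A\le\beta_{A'}$ when $A\subseteq A'$.

What matters for timing is whether the *additional* benefit $\beta_{A'}-\beta_A$ is nondecreasing as well. A symmetric positive definite matrix is an *M-matrix* if its off-diagonal entries are nonpositive. The *blocks* of $\Gamma$ are its principal submatrices on the connected components of the graph with edges $\{i,j\}$, $\Gamma_{ij}\neq0$. Consider the condition

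**(M)** *Every block of $\Gamma$ is an M-matrix or the inverse of an M-matrix.*

**Proposition 3.1.** *Under (M), the function $\beta_{A'}-\beta_A$ is nondecreasing on $(0,\infty)$ whenever $A\subseteq A'$.*

*Proof.* The maximization defining $\beta_A$ separates over the blocks, so we may assume that there is only one. The matrices $Q$ and $Q^{-1}$ have the sign patterns of $\Gamma$ and $\Gamma^{-1}$. Fix $0<z<z'$.

*Case 1: $Q$ is an M-matrix.* Let $c$ attain $\beta_{A'}(z)$, let $d$ attain $\beta_A(z')$, and put $e=(c-d)^+$. Then $c\vee d=d+e$ is feasible for $A'$, and $c\wedge d=c-e$ is feasible for $A$. By (3.1),
$$\frac{f_{z'}(c\vee d)-f_{z'}(d)}{z'}-\frac{f_z(c)-f_z(c\wedge d)}{z}=\Bigl(\frac1z-\frac1{z'}\Bigr)q^\top e-e^\top Q(d-c)^+ .$$
The right side is nonnegative, because $e$ and $(d-c)^+$ have disjoint supports. Hence
$$\frac{\beta_{A'}(z')-\beta_A(z')}{z'}\ge\frac{\beta_{A'}(z)-\beta_A(z)}{z}\ge0,$$
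which implies the claim.

*Case 2: $Q^{-1}$ is an M-matrix.* Let $I$ be the set of lines covered by $A'\setminus A$. For $r\in[0,1]$, let $J(r,z)$ be the minimum of $\frac z2u^\top Qu-q^\top u$ subject to $u_i\in[0,1]$ on the lines covered by $A$, $u_i\in[r,1]$ on $I$, and $u_i=1$ elsewhere. Let $u(r,z)$ be the unique minimizer and put $\pi(r,z)=zQu(r,z)$. The first-order conditions say that $\pi_i\le q_i$ if $u_i$ can be lowered, and $\pi_i\ge q_i$ if $u_i$ can be raised.

For $i\in I$ write $u_i=r+(1-r)v_i$ with $v_i\in[0,1]$. The envelope theorem and the first-order conditions give, for $0<r<1$,
$$\partial_rJ=\sum_{i\in I}(\pi_i-q_i)(1-v_i)=\sum_{i\in I}(\pi_i-q_i)^+ .$$
Therefore
$$\beta_{A'}(z)-\beta_A(z)=J(1,z)-J(0,z)=\int_0^1\sum_{i\in I}\bigl(\pi_i(r,z)-q_i\bigr)^+dr .$$
It suffices to show that $d=\pi(r,z)-\pi(r,z')$ has no positive coordinate.

If $u_i(r,z)>u_i(r,z')$, then $\pi_i(r,z)\le q_i\le\pi_i(r,z')$. So $d_i>0$ implies $u_i(r,z)\le u_i(r,z')$, and then
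$$(Q^{-1}d)_i=zu_i(r,z)-z'u_i(r,z')\le0 .$$
Using the signs of the off-diagonal entries of $Q^{-1}$, we obtain
$$0\ge(d^+)^\top Q^{-1}d\ge(d^+)^\top Q^{-1}d^+ .$$
Thus $d^+=0$. ∎

## 4. Reduction to a deterministic timing problem

A *schedule* is a vector $\mathbf z=(z_1,\dots,z_m)\in[0,1]^m$. The schedule of a strategy is given by $z_k=e^{-R\tau_k}1_{\{\tau_k<T\}}$, so that $z_k=1$ means "now" and $z_k=0$ means "never". Put $A(z)=\{k:z_k\ge z\}$ and
$$G(\mathbf z)=\int_\zeta^1\beta_{A(z)}(z)\,dz-\sum_kz_kC_k,\qquad N(A)=\int_\zeta^1\beta_A(z)\,dz-C(A). \tag{4.1}$$
The function $G$ is continuous, and $N(A)$ is its value at the indicator vector of $A$. A maximizer of $G$ has no coordinate in $(0,\zeta]$, since such a coordinate adds cost and no benefit.

**Theorem 4.1.** *We have $G^*=\max_{\mathbf z}G(\mathbf z)$ and $N^*=\max_AN(A)$, and both values are attained by deterministic strategies. The schedule of any optimal strategy maximizes $G$ almost surely.*

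*Proof.* Fix $\alpha$, and let $c_t=\mathbf 1-u_t$ and $M_t=\sum_i\int_0^te^{-Rs}\sigma_iu^i_s\,dW^i_s$. By (2.1),
$$\eta X^\alpha_T=a\Bigl(x_0+\int_0^Te^{-Rt}(p-q^\top c_t)\,dt+M_T-\sum_kz_kK_k\Bigr).$$
Since $u$ is bounded, $\exp(-aM_T-\frac{a^2}2\langle M\rangle_T)$ is the density of an equivalent probability $\widetilde{\mathbb P}$. Also $a\langle M\rangle_T=\int_0^Te^{-2Rt}u_t^\top Qu_t\,dt$. Dividing $\mathbb E[e^{-\eta X^\alpha_T}]$ by the same expression for $X^0$, and using (3.1), we get
$$e^{-a\,g(\alpha)/R}=\widetilde{\mathbb E}\bigl[e^{-aY/R}\bigr],\qquad Y=\int_0^TRe^{-Rt}f_{e^{-Rt}}(c_t)\,dt-\sum_kz_kC_k .$$
The substitution $z=e^{-Rt}$ shows that $Y\le G(\mathbf z)$ on every path. Hence $g(\alpha)\le\max G$, and equality forces $G(\mathbf z)=\max G$ a.s. If $\alpha$ is now-or-never, then $g(\alpha)\le\max_AN(A)$ in the same way.

Conversely, take a deterministic schedule with no coordinate in $(0,\zeta]$, and cede the fractions that attain $\beta_{A(z)}(z)$. Then $Y=G(\mathbf z)$, so both bounds are attained. ∎

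**Remark 4.1.** For $n=m=1$, signing at time zero is profitable exactly when $K_1<R^{-1}\int_\zeta^1\beta_{\{1\}}(z)\,dz$. If $q_1<\eta\sigma_1^2$, this is the threshold of Brachetta and Ceci (2021).

## 5. Optimality of the now-or-never rule

We need a lemma that locates the lines responsible for a failure of (M). Vector inequalities are componentwise.

**Lemma 5.1.** *If (M) fails, there are a nonempty set of lines $S$, distinct lines $j,k\notin S$ and a vector $x\in(0,\infty)^S$ such that*
$$\Gamma_{SS}\,x>0,\qquad\Gamma_{jS}\,x>0,\qquad\gamma:=\Gamma_{jS}\Gamma_{SS}^{-1}\Gamma_{Sk}-\Gamma_{jk}>0 .$$

*Proof.* Take a block that violates (M).

Suppose first that its entries are nonnegative. Its inverse has a positive entry at some position $(j,k)$ with $j\ne k$. Let $S$ consist of the other lines of the block. The $\{j,k\}$ submatrix of the inverse is the inverse of the Schur complement of $\Gamma_{SS}$ in the block. The off-diagonal entry $-\gamma$ of this Schur complement is therefore negative. Since $\Gamma_{jk}\ge0$, it follows that $S\neq\emptyset$ and $\Gamma_{jS}\ne0$. We take $x=\mathbf 1$.

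Suppose now that the block has a negative entry. Not being an M-matrix, it also has a positive off-diagonal entry. By connectedness there are distinct lines $i,j,k$ with $\Gamma_{ji}>0>\Gamma_{jk}$. If $\Gamma_{ji}\Gamma_{ik}>\Gamma_{jk}$, take $S=\{i\}$ and $x=1$. Otherwise, since $0<\Gamma_{ij}<1$,
$$\Gamma_{ik}\le\Gamma_{jk}/\Gamma_{ij}<\Gamma_{ij}\Gamma_{jk},$$
and the same choice works with $i$ and $j$ exchanged. ∎

**Theorem 5.1.** *Let $\Gamma$ be a positive definite correlation matrix.*

1. *If (M) holds, then every optimal strategy is now-or-never, whatever the treaties and the other parameters.*
2. *If (M) fails, then for all $\eta,R,T>0$ there are volatilities, premiums and fixed costs, with one treaty per line, such that $G^*>N^*$.*

*Proof.* *Part 1.* By Theorem 4.1 it suffices to show that every maximizer $\mathbf z$ of $G$ lies in $\{0,1\}^m$. Suppose not. Then its smallest positive coordinate $y$ lies in $(\zeta,1)$. Put
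$$A=\{k:z_k>y\},\qquad B=\{k:z_k=y\},\qquad\Delta=\beta_{A\cup B}-\beta_A .$$
Dropping the treaties in $B$ cannot increase $G$, so $\int_\zeta^y\Delta(z)\,dz\ge y\,C(B)$. By Proposition 3.1, $(y-\zeta)\Delta(y)\ge y\,C(B)$, and hence $\Delta(y)>C(B)$. Raising the coordinates in $B$ to $y+\varepsilon$, with $\varepsilon>0$ small, changes $G$ by
$$\int_y^{y+\varepsilon}\Delta(z)\,dz-\varepsilon\,C(B)>0 .$$
This is a contradiction.

*Part 2.* Take $S,j,k,x,\gamma$ from Lemma 5.1, and identify each line with its treaty. Use the variables
$$v_i=\sqrt a\,\sigma_i,\qquad y_i=v_iu_i,\qquad\hat q_i=q_i/v_i,\qquad F_z(y)=\tfrac z2\,y^\top\Gamma y-\hat q^\top y .$$
Then $\beta_A(z)=F_z(v)-\min F_z(y)$, where the minimum is over $y_i\in[0,v_i]$ for $i\in A$ and $y_i=v_i$ for $i\notin A$.

Let $E$ be the complement of $S$ and set $\hat q_S=\Gamma_{SS}x>0$. For fixed $y_E$, the unconstrained minimum of $F_z$ over $y_S$ is attained at
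$$y_S=x/z-\Gamma_{SS}^{-1}\Gamma_{SE}\,y_E \tag{5.1}$$
and equals
$$\tfrac z2\,y_E^\top\bigl(\Gamma_{EE}-\Gamma_{ES}\Gamma_{SS}^{-1}\Gamma_{SE}\bigr)y_E+(\Gamma_{ES}x-\hat q_E)^\top y_E-\frac{x^\top\Gamma_{SS}x}{2z}. \tag{5.2}$$

Choose $v_k>0$ so small that $x-v_k\Gamma_{SS}^{-1}\Gamma_{Sk}>0$ and $\gamma v_k<\Gamma_{jS}x$. Put $v_i=\varepsilon$ for $i\in E\setminus\{k\}$. Fix $v_S$ so large that, for all small $\varepsilon$, the vector (5.1) lies between $0$ and $v_S$ whenever $z\in[\zeta,1]$, $y_k=v_k$ and $y_i\in[0,\varepsilon]$ for $i\in E\setminus\{k\}$. Finally, fix $\bar z\in(\zeta,1)$ and set
$$\hat q_j=\Gamma_{jS}x-\gamma v_k\bar z>0,\qquad\hat q_i=1\quad(i\in E\setminus\{j\}).$$
The part of (5.2) that depends on $y_j\in[0,\varepsilon]$ is $\gamma v_k(\bar z-z)y_j+O(\varepsilon^2)$. Hence, uniformly on $[\zeta,1]$,
$$\beta_{S\cup\{j\}}(z)-\beta_S(z)=\varepsilon\gamma v_k(\bar z-z)^++O(\varepsilon^2). \tag{5.3}$$

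Let $b=\gamma v_k(\bar z-\zeta)^2/2$. Set $C_j=\varepsilon b$ and $C_i=\varepsilon^2$ for $i\in S$. Give every other treaty a cost so high that any package containing it has negative value.

By (5.3), $N(S\cup\{j\})=N(S)+O(\varepsilon^2)$. Every $A\subseteq S\cup\{j\}$ satisfies $N(A)\le N(A\cup S)+n\varepsilon^2$. Consequently $N^*\le N(S)+O(\varepsilon^2)$. On the other hand, signing $S$ at $z=1$ and $j$ at $z=\bar z$ yields
$$N(S)+(1-\bar z)\,\varepsilon b+O(\varepsilon^2).$$
This exceeds $N^*$ for small $\varepsilon$. ∎

Every $2\times2$ correlation matrix satisfies (M), so the rule always holds for two lines. It also holds for any number of lines driven by independent noises and one common factor with nonnegative loadings. Indeed, the inverse covariance matrix is then an M-matrix by the Sherman–Morrison formula.

For nonnegative correlations, (M) says that $\Gamma^{-1}$ is an M-matrix. This means that all partial correlations are nonnegative, or equivalently that $W_T$ is multivariate totally positive of order two (Karlin and Rinott, 1983). For three such lines the condition reads $\Gamma_{jk}\ge\Gamma_{ji}\Gamma_{ik}$ for all distinct $i,j,k$. Positive correlation alone is therefore not enough.

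The reason for waiting can be read from (5.3). The effective risk aversion $\eta e^{R(T-t)}$ falls over time, and the insurer adjusts the retentions on $S$ accordingly. When (M) fails, this adjustment can make protection on line $j$ more valuable as time passes. Signing that treaty later saves interest on its cost.

## 6. The value of waiting

We now ask how large $G^*/N^*$ can be. Define
$$h_m=1+\sum_{r=2}^m\frac{1-\zeta^r}{r}=\zeta+\int_0^{1-\zeta}\frac{1-(1-\theta)^m}{\theta}\,d\theta . \tag{6.1}$$

**Proposition 6.1.** *If all correlations are nonnegative, then $G^*\le h_mN^*$.*

*Proof.* Let $\mathbf z$ maximize $G$, and put
$$P=\{k:z_k>0\},\qquad\varphi_k=\beta_{\{k\}},\qquad L=\sum_{k\in P}(1-z_k)C_k .$$
Thus $L$ is the saving obtained by paying the costs late. Signing all of $P$ at time zero shows that
$$N^*\ge G^*-L. \tag{6.2}$$

Since $Q$ has nonnegative entries, $f_z(c+d)=f_z(c)+f_z(d)-z\,c^\top Qd\le f_z(c)+f_z(d)$ for $c,d\ge0$. Hence $\beta_{A\cup\{k\}}\le\beta_A+\varphi_k$. Dropping a treaty $k\in P$ cannot increase $G$, so $\int_\zeta^{z_k}\varphi_k\ge z_kC_k$. The average of the nondecreasing function $\varphi_k1_{[\zeta,1]}$ over $[0,z]$ is nondecreasing in $z\le1$. It follows that
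$$\int_0^{1-\zeta}\varphi_k\bigl((1-\theta)z\bigr)\,d\theta=\frac1z\int_{\zeta z}^z\varphi_k\ \ge\ \frac1z\int_\zeta^z\varphi_k\ \ge\ C_k,\qquad z_k\le z\le1 . \tag{6.3}$$

Fix $\theta\in(0,1)$. Let the random package $A_\theta$ contain each treaty of $P$ independently with probability $\theta$. For $z\in[\zeta,1]$ we choose vectors $c^k$, $k\in P$, supported on $I_k$. For $k\in A(z)$, let $c^k$ be the part on $I_k$ of the vector attaining $\beta_{A(z)}(z)$. For $k\in P\setminus A(z)$, let $c^k$ attain $\varphi_k((1-\theta)z)$. The vector $\sum_{k\in A_\theta}c^k$ is feasible for $A_\theta$, so
$$\frac1\theta\,\mathbb E\,\beta_{A_\theta}(z)\ge\sum_{k\in P}f_z(c^k)-\theta z\sum_{j,k\in P,\ j<k}(c^j)^\top Qc^k .$$

The terms involving only treaties in $A(z)$ sum to at least $\beta_{A(z)}(z)$, because $\theta\le1$. To each $k\in P\setminus A(z)$ we charge all the cross terms that involve it. The supports are disjoint, so $\sum_{j\ne k}c^j\le\mathbf 1-\frac12c^k$. Therefore
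$$f_z(c^k)-\theta z\,(c^k)^\top Q\sum_{j\ne k}c^j\ \ge\ (1-\theta)z\,(c^k)^\top Q\bigl(\mathbf 1-\tfrac12c^k\bigr)-q^\top c^k=\varphi_k\bigl((1-\theta)z\bigr).$$
Integrating in $z$ and subtracting $\theta^{-1}\mathbb E\,C(A_\theta)=C(P)$ gives
$$\frac1\theta\,\mathbb E\,N(A_\theta)\ge G^*-L+\sum_{k\in P}\int_{z_k}^1\varphi_k\bigl((1-\theta)z\bigr)\,dz .$$

Since $N(\emptyset)=0$, we have $\mathbb E\,N(A_\theta)\le(1-(1-\theta)^m)N^*$. We integrate over $\theta\in(0,1-\zeta)$ and use (6.1) and (6.3) to get
$$(h_m-\zeta)N^*\ge(1-\zeta)(G^*-L)+L .$$
Adding $\zeta$ times (6.2) completes the proof. ∎

For the lower bound we build portfolios in which each treaty loses its early benefit when enough of the preceding treaties are in force.

**Lemma 6.1.** *Fix $\eta,R,T>0$ and $m\ge2$. Let $w_k,\lambda_k,\mu_k,S_k$, for $1\le k\le m$, be positive numbers with $S_k\ge\max\{\lambda_k,\sum_{j<k}w_j\}$. Put $s_k(A)=\sum_{j\in A,\,j<k}w_j$. For every $\delta>0$ there is a model with $m$ treaties and nonnegative correlations such that*
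$$N^*\le\max_A\sum_{k\in A}\mu_k\bigl(\lambda_k-s_k(A)\bigr)^++m\delta, \tag{6.4}$$
$$G^*\ge\mu_1\lambda_1+\sum_{k=2}^m\mu_k\int_\zeta^1\bigl(\lambda_k-S_k(1-z)\bigr)^+dz-3m\delta . \tag{6.5}$$

*Proof.* *Step 1: the lines.* The portfolio consists of independent groups $k=2,\dots,m$. Group $k$ has its own lines, labelled $0,1,\dots,k$. Line $j\ge1$ is covered by treaty $j$, and line $0$ is covered by no treaty.

The group depends on three parameters $\varepsilon=\varepsilon_k$, $\Lambda$ and $B$. Put $\kappa=\mu_k/\varepsilon$. For $1\le j<k$, set
$$Q_{jj}=\Lambda,\qquad Q_{jk}=\kappa w_j,\qquad Q_{0j}=B-\Lambda-\kappa w_j,\qquad q_j=B(1-\varepsilon),$$
$$Q_{kk}=\delta,\qquad Q_{0k}=\kappa\Bigl(S_k-\sum_{j<k}w_j\Bigr),\qquad q_k=\kappa(S_k-\lambda_k)+\delta .$$
Lines $1,\dots,k-1$ are mutually uncorrelated. Given $\varepsilon\in(0,1-\zeta)$, choose $\Lambda>\kappa^2\sum_{j<k}w_j^2/\delta$. The submatrix on lines $1,\dots,k$ is then positive definite. Next choose $B$ so large that
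$$B\ge\Lambda+\kappa S_k,\qquad\kappa\lambda_k(\Lambda+\kappa S_k)/B\le\delta . \tag{6.6}$$
Finally choose $Q_{00}$ so large that the whole matrix is positive definite. All its entries are nonnegative.

*Step 2: the benefit of a group.* The row sums of $Q$ are $B$ for lines $1,\dots,k-1$ and $\delta+\kappa S_k$ for line $k$. The group therefore contributes to $f_z(c)$ the amount
$$\sum_{j=1}^{k-1}\Bigl[B(z-1+\varepsilon)c_j-\tfrac z2\Lambda c_j^2\Bigr]+\kappa c_k\Bigl(\lambda_k-S_k(1-z)-z\sum_{j=1}^{k-1}w_jc_j\Bigr)-\delta c_k\bigl(1-z+\tfrac z2c_k\bigr). \tag{6.7}$$
For $z\le1$ the last term, with its sign, lies in $[-\delta,0]$. Put
$$\chi_k(z)=\max_{0\le y\le1}\Bigl[B(z-1+\varepsilon)y-\tfrac z2\Lambda y^2\Bigr],\qquad\psi_k(z)=\kappa\bigl(\lambda_k-S_k(1-z)\bigr)^+ .$$
The function $\chi_k$ vanishes for $z\le1-\varepsilon$, and its integral over $[\zeta,1]$ tends to infinity with $B$. When choosing $B$ we also require $\int_\zeta^1\chi_k>\mu_1\lambda_1$.

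Write the contribution of the group to $\beta_A(z)$ as
$$\bigl|A\cap\{1,\dots,k-1\}\bigr|\,\chi_k(z)+r_k(A,z).$$
If $k\notin A$, then $r_k=0$. If $k\in A$, then (6.7) gives $r_k\le\psi_k\le\kappa\lambda_k$ on $[\zeta,1]$. Taking $c_1=\dots=c_{k-1}=0$ also gives $r_k\ge\psi_k-\delta$ on $[\zeta,1-\varepsilon]$.

Now let $k\in A$ and $1-\varepsilon+(\Lambda+\kappa S_k)/B\le z\le1$. Then (6.7) is nondecreasing in each $c_j$, $j<k$, on the whole cube, so it is optimal to take $c_j=1$ for all $j\in A$ with $j<k$. Since $S_k\ge s_k(A)$,
$$r_k(A,z)\le\kappa\bigl(\lambda_k-S_k(1-z)-zs_k(A)\bigr)^+\le\kappa\bigl(\lambda_k-s_k(A)\bigr)^+ .$$
Together with (6.6), this yields
$$\int_\zeta^1r_k(A,z)\,dz\le\int_\zeta^{1-\varepsilon_k}\psi_k+\mu_k\bigl(\lambda_k-s_k(A)\bigr)^++\delta,\qquad k\in A. \tag{6.8}$$

*Step 3: dates and costs.* We construct the groups in the order $k=m,m-1,\dots,2$. At stage $k$ we choose $\varepsilon_k<\min\{1-\zeta,\lambda_k/S_k\}$ so small that
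$$\varepsilon_k\mu_k\lambda_k\le\delta,\qquad\varepsilon_k\sum_{l>k}\max_{[\zeta,1]}\chi_l\le\delta . \tag{6.9}$$
Define the positive costs
$$C_1=\sum_{l>1}\int_\zeta^1\chi_l-\mu_1\lambda_1,\qquad C_k=\sum_{l>k}\int_\zeta^1\chi_l+\int_\zeta^{1-\varepsilon_k}\psi_k\quad(k\ge2).$$
Summing over the groups, with $r_1=0$, we have
$$\beta_A(z)=\sum_{k\in A}\Bigl(\sum_{l>k}\chi_l(z)+r_k(A,z)\Bigr). \tag{6.10}$$
Hence (6.8) implies (6.4).

Consider the schedule $z_1=1$, $z_k=1-\varepsilon_k$ for $k\ge2$, and split $G$ among the treaties according to (6.10). Treaty $1$ contributes $\mu_1\lambda_1$. By (6.9), treaty $k\ge2$ contributes at least
$$\int_\zeta^{1-\varepsilon_k}\Bigl(\sum_{l>k}\chi_l+\psi_k-\delta\Bigr)-(1-\varepsilon_k)C_k\ \ge\ \varepsilon_kC_k-2\delta\ \ge\ \varepsilon_k\int_\zeta^1\psi_k-3\delta .$$
Since $\varepsilon_k\kappa=\mu_k$, this proves (6.5). ∎

We can now state the second main result.

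**Theorem 6.1.** *Fix $\eta,R,T>0$ and $m\ge2$. Let $\rho_m$ be the supremum of $G^*/N^*$ over all models with $m$ treaties, any number of lines, nonnegative correlations and $N^*>0$. Then*
$$\rho_2=h_2=\frac{3-e^{-2RT}}2,$$
*and, with $\ell=\log\bigl(1+m(1-e^{-RT})\bigr)$,*
$$\ell-3\ \le\ \rho_m\ \le\ h_m\ \le\ \ell+2 .$$

*Proof.* Proposition 6.1 gives $\rho_m\le h_m$. It also shows that $G^*>0$ implies $N^*>0$, so the models below are among those in the supremum. By (6.1),
$$h_m\le1+\int_0^{1-\zeta}\min\{m,1/\theta\}\,d\theta\le\ell+2 .$$

For $m=2$, apply Lemma 6.1 with all $w_k,\lambda_k,\mu_k,S_k$ equal to $1$. It gives
$$N^*\le1+2\delta,\qquad G^*\ge1+\int_\zeta^1z\,dz-6\delta=h_2-6\delta .$$
Letting $\delta\to0$ proves $\rho_2=h_2$.

For general $m$, take
$$w_k=\frac km,\qquad\mu_k=2w_k,\qquad\lambda_k=1-\frac{w_k}2,\qquad S_k=\frac1{1-\zeta}+\sum_{j<k}w_j .$$
By convexity of $s\mapsto(1-s)^+$,
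$$\mu_k\bigl(\lambda_k-s_k(A)\bigr)^+\le\int_{s_k(A)}^{s_k(A)+w_k}2(1-s)^+\,ds .$$
For $k\in A$ these intervals do not overlap. Hence the maximum in (6.4) is at most $1$.

Since $(1-\zeta)S_k\ge\lambda_k$, the $k$-th term of the sum in (6.5) equals $w_k\lambda_k^2/S_k$. Also $\mu_1\lambda_1\ge w_1\lambda_1^2/S_1$, and $\lambda_k^2\ge1-w_k$. Letting $\delta\to0$, we obtain
$$\rho_m\ge\sum_{k=1}^m\frac{w_k}{S_k}-\sum_{k=1}^m\frac{w_k^2}{S_k}.$$
The first sum is at least
$$\sum_{k=1}^m\log\frac{S_k+w_k}{S_k}=\log\Bigl(1+(1-\zeta)\frac{m+1}2\Bigr)\ge\ell-\log2 .$$
The second is at most $2$, because $S_k\ge1+k(k-1)/(2m)\ge k^2/(2m)$. Thus $\rho_m\ge\ell-3$. ∎

Under nonnegative correlations, an insurer who must choose between two treaties, or take both, at time zero keeps at least two thirds of the optimal gain. No larger fraction is valid for all horizons, and the examples showing this have three lines, with one line per treaty. As $m$ grows, the guaranteed fraction tends to zero like $1/\log m$, for every fixed $R,T>0$. For $m\ge3$ the examples use treaties that cover several lines of very different sizes. We do not determine $\rho_m$ exactly in this range, nor the worst ratio when every treaty covers a single line.

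Proposition 6.1 also shows that, under nonnegative correlations, the option to wait does not affect whether some reinsurance is profitable. Without the sign assumption this is false.

**Proposition 6.2.** *For all $\eta,R,T>0$ there is a model with four lines and two treaties such that $N^*=0<G^*$.*

*Proof.* Fix $\underline z\in(\max\{\zeta,3/4\},1)$, and take $B$ so large that $\bar z=\underline z(B+5)/B<1$. Let $I_1=\{1,2\}$, $I_2=\{3\}$ and
$$Q=\begin{pmatrix}4&0&1&B\\0&4&-1&0\\1&-1&1&0\\B&0&0&B^2\end{pmatrix},\qquad q_1=\underline z(B+5),\quad q_2=\tfrac34,\quad q_3=1 .$$
Eliminating lines $4$, $1$ and $2$ in turn leaves the pivot $1-\frac13-\frac14>0$, so $Q$ is positive definite. The gradient of the concave function $f_z$ at $c=\mathbf 1-u$ is $zQu-q$. Its third coordinate is
$$D=z(u_1-u_2+u_3)-1 .$$
At $u=\mathbf 1$ we have $D\le0$, so $\beta_{\{2\}}=0$ on $[\zeta,1]$.

Let $u$ be optimal when only treaty $1$ is in force, and put $\Delta=\beta_{\{1,2\}}-\beta_{\{1\}}$. The first-order conditions give $u_1=1$ for $z\le\underline z$ and $u_1=0$ for $z\ge\bar z$. For $z\ge3/4$ they give $u_2=\frac14\bigl(1+\frac3{4z}\bigr)\le\frac12$. On $[3/4,\underline z]$ we thus have $D\ge1/8$, so $\Delta>0$. On $[\bar z,1]$ we have $D\le0$, so $\Delta=0$.

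Choose the positive costs $C_1=\int_\zeta^1\beta_{\{1\}}$ and $C_2=\int_\zeta^1\Delta$. Then $N(\{1\})=N(\{1,2\})=0$ and $N(\{2\})<0$, whereas
$$G(1,\bar z)=(1-\bar z)C_2>0 .\qquad ∎$$

## 7. A numerical example

Take three lines. Treaty $1$ covers line $1$, treaty $2$ covers line $2$, and line $3$ is not reinsured. Let $R=0.05$, $\zeta=0.6$ (so $T\approx10.2$) and
$$Q=\begin{pmatrix}8&2&38\\2&1&0\\38&0&400\end{pmatrix},\qquad q_1=36,\quad q_2=1,\qquad K_1=10.4,\quad K_2=3.2 .$$
The correlations are $\Gamma_{12}\approx0.71$, $\Gamma_{13}\approx0.67$ and $\Gamma_{23}=0$, so (M) fails. On $[0.6,1]$ we have $\beta_{\{2\}}(z)=\frac52z-1$ and
$$\beta_{\{1\}}(z)=\begin{cases}\dfrac{((48z-36)^+)^2}{16z},&z\le\frac9{10},\\[2mm]44z-36,&z>\frac9{10},\end{cases}\qquad
\beta_{\{1,2\}}(z)=\begin{cases}\beta_{\{2\}}(z)+\dfrac{((46z-36)^+)^2}{16z},&z\le\frac{16}{19},\\[2mm]\beta_{\{1\}}(z)+\dfrac{((8-9z)^+)^2}{z},&z>\frac{16}{19}.\end{cases}$$
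Inserting these functions in (4.1) and dividing by $R$ gives the following indifference prices.

| Strategy | Price |
|---|---|
| Treaty 1 at $t=0$ | 4.96 |
| Treaty 2 at $t=0$ | 4.80 |
| Both treaties at $t=0$ | 5.02 |
| Treaty 1 at $t=0$, treaty 2 at $t=3.3$ | 5.46 |

At first the insurer cedes all of line $1$, and treaty $2$ adds nothing. Later the insurer takes line $1$ back, and ceding the correlated line $2$ becomes valuable. Waiting for that moment raises the gain by about $9\%$ over the best package.
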